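# The Power of a Little Resource Pooling for General Job Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the resource pooling model of Tsitsiklis and Xu, a central server holds a fraction $p$ of the capacity and takes jobs from the longest of $N$ queues. Its large-scale steady state is known for exponential job sizes. For phase-type sizes, Hellemans, Kielanski and Van Houdt conjectured that it is given by a cavity queue with room for $m+1$ jobs. We study this conjecture for all job size distributions with finite mean, in the regime $m\ge1$ where jobs wait.

Suppose that the central server never takes a job in service, or that $p$ meets an explicit smallness condition. We prove that the cavity probabilities of all queue lengths below $m$ are exact as $N\to\infty$. The longest queue holds between $m+1$ and $m+3$ jobs with probability tending to one. If some moment of order above one is finite, the large-scale mean response time grows like an explicit multiple of $\log(1/(1-\lambda))$ as the load $\lambda$ tends to one. For new-worse-than-used job sizes, the entire cavity queue length distribution is exact.

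Without the supposition on the central server, the conjecture is false, already for hyperexponential job sizes.

## 1 Introduction

A small amount of shared capacity can greatly reduce delay in a large server farm. Tsitsiklis and Xu [7] showed this for $N$ queues assisted by a central server that holds a fraction $p$ of the capacity and always helps a longest queue. For every $p>0$, queue lengths are bounded in the large-scale limit. The mean response time then grows like $\log(1/(1-\lambda))$ in the load $\lambda$, rather than like $1/(1-\lambda)$. Their proof requires exponential job sizes.

Hellemans, Kielanski and Van Houdt [3] asked how this policy, and three others with bounded queue lengths, behave when job sizes are not exponential. They analysed a single queue, the queue at the cavity, and conjectured on the basis of simulations that it describes the limit $N\to\infty$. The present paper concerns their conjecture for resource pooling.

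Proofs of such limits for queue-length-based policies have relied on monotonicity. Bramson, Lu and Prabhakar [1] treated SQ($d$) at all loads for job sizes with decreasing hazard rate. Van Houdt [8] treated a class of mean field models with hyperexponential job sizes. Neither result covers a server that follows the longest queue, which makes the drift discontinuous. To our knowledge, even the boundedness of the limiting queue length has not been proved for resource pooling with non-exponential sizes.

We start from the quantities $N^{-1}\sum_i(Q_i-k)^+$ used in [7], which count the jobs that have at least $k$ jobs behind them. We refine them by counting only jobs whose remaining service time exceeds a given value. For every job size distribution, the refined counts satisfy a maximum principle below the length of the longest queues. We use it to compare the system with finite-buffer M/G/1 queues.

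Section 2 defines the model and Section 3 summarizes the results. Section 4 describes the cavity queue, and Section 5 derives the limit equations. Sections 6 and 7 contain the positive results, and Section 8 the counterexample. Section 9 lists open questions.

## 2 Model Description

There are $N$ first-come-first-served servers of speed $\mu=1-p$, where $0<p<1$. Each has its own Poisson arrival stream of rate $\lambda<1$. Job sizes are i.i.d. copies of a positive random variable $Z$ with mean one. We write
$$S=Z/\mu,\qquad \rho=\lambda/\mu,\qquad y=E[e^{-\lambda S}].$$

The central server produces tokens as a Poisson process of rate $pN$. A token selects a longest queue uniformly at random and instantly removes a pending job from it, that is, a job not yet in service. If the system contains no pending job, we consider two rules:

- Under the *non-preemptive rule*, the token is discarded.
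- Under the *preemptive rule*, which is the rule of [3], the token removes a uniformly chosen job in service, if there is one.

Neither rule uses job sizes, so we draw each service time when the service starts. Throughout the paper we assume
$$p<\frac{\lambda\rho}{1+\rho}.\tag{1}$$
This is the range in which the cavity queue of [3] has pending jobs. For fixed $p$, it contains all $\lambda$ close enough to one. Our positive results also use the following condition.

**Condition (C).** The rule is non-preemptive, or $p<(\lambda-p)(1-y)$.

For given $\lambda$ and $Z$, this inequality holds for all small $p$.

Let $Q_i$ be the number of jobs at server $i$. Let $R_i$ be the remaining time of its current service, with $R_i=0$ if it is idle. In steady state, which exists by Lemma 1, write $Q^N=Q_1$ and $M^N=\max_iQ_i$. The mean response time is $E[Q^N]/\lambda$.

We call $Z$ *new worse than used* (NWU) if $P[Z>s+t]\ge P[Z>s]P[Z>t]$ for all $s,t\ge0$. This class contains all distributions with decreasing hazard rate, including the hyperexponential ones.

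## 3 Main Results

The cavity queue has a stationary distribution $\pi$ on $\{0,\dots,m+1\}$, defined in Section 4. It is the same for both rules.

Under (C), for **every** job size distribution, Theorem 7 shows that
$$P[Q^N=q]\to\pi_q\quad(q<m),\qquad P[Q^N>m+2]\to0,\qquad P[m+1\le M^N\le m+3]\to1.$$
Thus the cavity method can only err in how it divides a known mass among the lengths $m$, $m+1$ and $m+2$.

If in addition $E[Z^{1+\eta}]<\infty$ for some $\eta>0$, the cavity mean queue length is asymptotically within $2p/\lambda$ of the true one. Corollary 8 deduces that, as $\lambda\to1$, the large-scale mean response time is
$$\frac{\log(1/(1-\lambda))}{\log(1/\sigma)}+O(1),\qquad\text{where }\sigma\in(0,1)\text{ solves }\sigma=E\big[e^{-(1-\sigma)Z/(1-p)}\big],\tag{2}$$
provided (C) holds at $\lambda=1$. This includes job sizes of infinite variance, for which the mean response time without pooling is infinite at every load.

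Under (C) and for NWU job sizes, Theorem 9 proves the conjecture. The empirical queue length distribution converges to $\pi$, and queue lengths are asymptotically independent.

Theorem 10 shows that (C) cannot be omitted. For the preemptive rule and any $\lambda,p$ satisfying (1), there are hyperexponential job sizes for which almost all servers are idle. The cavity queue instead predicts a busy fraction of $(\lambda-p)/(1-p)$.

## 4 The queue at the cavity

Let $\ell_j$ be the rate at which jobs are lost in the M/G/1/$j$ queue with arrival rate $\lambda$, service time $S$ and room for $j$ jobs. Define
$$a(u)=E[e^{-\lambda S(1-u)}],\qquad \sum_{k\ge0}c_ku^k=\frac{a(u)}{a(u)-u}.$$
It is classical [6] that this queue is idle with probability $1/(1+\rho c_{j-1})$, and that $P[Q\le k]=c_kP[Q=0]$ for $k<j$.

Write $(1-a(u))/(1-u)=\rho E[u^J]$. The variable $J$ has support $\{0,1,\dots\}$ and mean $\rho E[Z^2]/2$. Since $a(u)-u=(1-u)(1-\rho E[u^J])$, we have $c_0=1$ and
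$$c_{k+1}=\sum_{n\ge0}\rho^nP[J_1+\dots+J_n\le k],\tag{3}$$
where the $J_i$ are independent copies of $J$. Hence $\ell_j$ decreases strictly from $\ell_1=\lambda\rho/(1+\rho)$ to $(\lambda-\mu)^+<p$. By (1), there is a unique $m\ge1$ with
$$\ell_{m+1}\le p<\ell_m,\qquad\text{equivalently}\qquad 1+\rho c_{m-1}<\frac{1-p}{1-\lambda}\le1+\rho c_m.\tag{4}$$

Following [3], the *cavity queue* is an M/G/1/$(m+1)$ queue that also loses a pending job at rate $\omega$ whenever it is full. Its total loss rate is continuous in $\omega$, because the transition probabilities between service completions are. This rate equals $\ell_{m+1}$ at $\omega=0$ and tends to $\ell_m$ as $\omega\to\infty$. We fix $\omega$ so that it equals $p$. The stationary distribution $\pi$ then satisfies
$$(\lambda+\omega)\pi_{m+1}=p,\qquad \pi_0=\frac{1-\lambda}{1-p},\qquad \sum_{q\le k}\pi_q=\pi_0c_k\quad(k<m).\tag{5}$$
The last identity holds because the queue censored to lengths below $m$ does not depend on $\omega$.

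## 5 The large-scale limit

Define
$$v_k^N=\frac1N\sum_i(Q_i-k)^+,\qquad s_k^N=v_{k-1}^N-v_k^N.$$
Thus $s_k^N$ is the fraction of queues with at least $k$ jobs. This section applies to both rules and does not use (C).

### 5.1 A uniform bound

**Lemma 1.** *For each $N$, the system is regenerative with finite mean cycle length, so it has a unique and ergodic stationary regime. There is a constant $C$ such that $P[v_0^N>C]\to0$. If $E[Z^{1+\eta}]<\infty$ for some $\eta>0$, then $P[v_0^N>x]=O(x^{-2})$ uniformly in large $N$.*

*Proof.* Put $L=m+2$ and $\delta=(p-\ell_L)/(8\lambda)>0$. Let $d(t)$ be the mean number of departures by time $t$ from an initially empty M/G/1/$L$ queue. Then $d(t)/t\to\lambda-\ell_L$.

From any given time on, we may let each server read its service times from its own i.i.d. list. A preempted server is left empty. So the number of services a server starts within time $t$ is at most its number of arrivals plus the number of list entries needed to exceed $t$. This *start bound* is a stopping time for the list and is independent across servers. Its mean is at most $2t$ for large $t$.

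*Step 1: one time window.* Attach to server $i$ an M/G/1/$L$ queue that starts empty at time $R_i(0)$ and uses the same arrivals and the same list. Let $D_i$ be its number of departures by time $T$.

Disregard the job in service at time $0$, and call the other jobs of server $i$ retained unless a token has taken them. As long as $v_0^N>L$, two inequalities are preserved. Server $i$ has retained at least as many jobs as the attached queue has admitted, and it has completed at least as many. The first inequality implies the second. A token at a time after $R_i(0)$ preserves the first, because it leaves at least $L$ jobs behind.

Let $N\alpha$ and $N\tau$ count the arrivals and tokens in $[0,T]$, and put $\xi=\alpha-\tau-N^{-1}\sum_iD_i$. We obtain
$$v_0^N(T)\le\max\{v_0^N(0)+\xi,\ L+\alpha\},\qquad E[\xi\mid\text{past}]=(\lambda-p)T-\frac1N\sum_id\big((T-R_i(0))^+\big).\tag{6}$$

*Step 2: stability.* Fix $N$ and let $V=Nv_0^N+(N+1)\sum_iR_i$. The longest service started in $[0,T]$ has mean $o(T)$. Hence $\sum_iR_i$ has drift at most $-\sum_i\min(R_i,T)+o(T)$ over the window.

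If some $R_i\ge T$, the drift of $V$ is at most $-T+o(T)$. If $v_0^N$ is large enough, (6) bounds it by $-N(p-\ell_L)T+o(T)$. For large $T$, the drift is therefore at most $-1$ outside a bounded set. From that set, the system empties within a fixed time with probability bounded below. Foster's criterion gives the first claim.

*Step 3: tightness.* Now choose $T$ independently of $N$, and put $w=\delta T$. Take $T$ so large that the start bound has mean at most $2t$ for $t\ge w$, and
$$E[S;S>w]\le\delta^2/6,\qquad d(T-w)\ge(1-2\delta)(\lambda-\ell_L)T.$$
Let window $l$ be $[-lT,-(l-1)T]$, with fresh lists in each window. Let $b_l$ be the fraction of servers with $R_i(-lT)>w$. By (6),
$$\xi_l\le\lambda T(b_l-6\delta)+\zeta_l,$$
where the $\zeta_l$, in time order, are martingale differences. The $D_i$ are conditionally independent and bounded by Poisson variables, so $E[\zeta_l^6]=O(N^{-3})$.

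For $x\ge w$, call a service *$x$-late* if it starts before a given reference time and is scheduled to end more than $x$ after it. If it starts in the $j$th interval of length $x$ before the reference time, its length exceeds $jx$. By Wald's identity and the start bound, that interval contains on average at most $2xP[S>jx]$ such services per server. The sum over $j$ is at most $q(x):=2E[S;S>x]$.

As $q(w)\le\delta$, we get $E[b_l]\le\delta$. The law of large numbers for each $j$, with dominated convergence in $j$, also gives $E[(b_l-\delta)^+]\to0$.

Iterate (6) backwards, as in Loynes' construction [4]. By the ergodic theorem the initial term tends to $-\infty$ in probability, so
$$v_0^N(0)\le L+\sup_{n\ge0}\Big\{\alpha_{n+1}+\sum_{l=1}^n\big[\lambda T(b_l-6\delta)+\zeta_l\big]\Big\}.\tag{7}$$
The stationary sequence $\lambda T(b_l-\delta)^++|\zeta_l|+|\alpha_l-\lambda T|$ has mean tending to zero. By the maximal ergodic inequality, all its running averages are at most $\delta\lambda T$ with probability tending to one. On that event, (7) is at most $C=L+2\lambda T$.

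*Step 4: the tail.* We may take $\eta\le1$. Let $I_i$ count the $l\le n$ with $R_i(-lT)>w$. Then
$$wI_i\le R_i(-nT)+\sum S\,1\{S>w\},$$
where the sum runs over the services that server $i$ starts in $(-nT,0]$. So $I_i>2\delta n$ requires one of the two terms to exceed $x=\delta nw$.

For the second term, this requires the start bound to exceed $3nT$, or the first $\lfloor3nT\rfloor$ list entries to contribute more than $x$. Their mean contribution is at most $x/2$. These events are independent across servers and have probability $O(n^{-\eta})$. Here we use the inequality $E|\sum X_j|^{1+\eta}\le2\sum E|X_j|^{1+\eta}$ for independent centred variables [9].

For the first term, we count $x$-late services with reference time $-nT$. From any stopping time on, the conditional mean number still to start is at most $Nq(x)=O(Nn^{-\eta})$.

In both cases, the number $Y$ of servers concerned satisfies $E\binom Yk=O((Nn^{-\eta})^k)$ for fixed $k$. Taking $k\ge3/\eta$ gives $P[Y\ge\delta N/2]=O(n^{-3})$, uniformly in large $N$. Hence
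$$P\Big[\sum_{l\le n}b_l>3\delta n\Big]=O(n^{-3}).$$
Burkholder's inequality with sixth moments gives
$$P\Big[\alpha_{n+1}+\sum_{l\le n}\zeta_l>\delta\lambda Tn+z/2\Big]=O((n+z)^{-3}).$$
For $z\ge4L$, sum the first estimate over $n>z/(4\lambda T)$ and the second over all $n$. Since $b_l\le1$, (7) yields $P[v_0^N>z]=O(z^{-2})$. ∎

### 5.2 State transitions

We observe the stationary system at times $t\le0$. Put $G(t)=P[S\ge-t]$, which is the distribution function of $-S$. Define
$$B_k^N(t)=\frac1N\sum_i1\{Q_i(t)>k,\ R_i(t)\ge-t\},\qquad W_k^N=Gv_{k+1}^N+B_k^N.$$
Thus $W_k^N(t)$ counts the jobs with at least $k$ jobs behind them and remaining service time at least $-t$. A pending job is given weight $G(t)$.

**Lemma 2.** *Every subsequence of system sizes has a further subsequence along which the finite-dimensional distributions of $(v_k^N,W_k^N)_{k\ge0}$ converge. The limits $(v_k,W_k)$ are right-continuous, have locally bounded variation, and almost surely have the following properties.*

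*(a) The law of $(v_k(t))_k$ does not depend on $t$. Moreover $0\le W_k\le v_k\le C$, $W_k(0)=v_k(0)$, and $W_k(t)\to0$ along a deterministic sequence $t\to-\infty$.*

*(b) With $W_{-1}=W_0+G$, there are functions $0\le r_k\le p$ such that*
$$dW_k=\big[\lambda(W_{k-1}-W_k)-r_k\big]dt+v_{k+1}\,dG.\tag{8}$$

*(c) Put $\chi_k=p/\lambda$ where $v_{k+1}>0$, and $\chi_k=v_k$ elsewhere. Then $\chi_k\le p/\lambda$ a.e. Almost everywhere on $\{v_k>0\}$, with $\beta_k=p/\chi_k\ge\lambda$,*
$$r_k=pG+(\beta_k-\lambda)(W_k-\chi_kG).\tag{9}$$
*Equivalently, the bracket in (8) equals $\lambda W_{k-1}-\lambda\chi_kG-\beta_kW_k$.*

*(d) $dv_{k+1}\le\lambda(v_k-v_{k+1}-\chi_k)\,dt$, and $P[M^N>k+1]\to\lambda E[\chi_k]/p$.*

*(e) If $Z$ is NWU, then $W_k\ge Gv_k$.*

*Proof.* Let $N\Sigma_k^N$ count the service completions at queues with more than $k$ jobs. Put
$$g_k^N=p\,1\{M^N>k\},\qquad h_k^N=(g_k^N-g_{k+1}^N)B_k^N/s_{k+1}^N,$$
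with $0/0=0$. Under the non-preemptive rule, put $h_0^N=0$ instead. Up to martingales with variance $O(1/N)$ on bounded intervals,
$$
\begin{aligned}
dv_k^N&=(\lambda s_k^N-g_k^N)\,dt-d\Sigma_k^N &&(k\ge1),\\
dB_k^N&=\big[\lambda(B_{k-1}^N-B_k^N)-h_k^N\big]dt+G\,d\Sigma_{k+1}^N &&(k\ge0),
\end{aligned}\tag{10}
$$
where $B_{-1}^N=B_0^N+(1-s_1^N)G$. For the last term, a service ending before time $0$ was not counted in $B_k^N$, and the next service is counted with probability $G(t)$.

In $W_k^N$, the completion terms cancel. This gives (8), up to a martingale, with $r_k^N=Gg_{k+1}^N+h_k^N\le p$. There is no cross term, since almost surely no event occurs at an atom of $dG$.

The processes in (10) have mean total variation at most $2\lambda$ per unit time. Their values at $0$ are tight by Lemma 1. Helly's selection theorem and Skorokhod's representation give a subsequence along which they converge almost surely at each fixed time, while $g_k^N$ and $h_k^N$ converge weak-* in $L^\infty$. No fixed time is exceptional, because the bound on the mean variation passes to the limit.

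Both (8) and (10) therefore hold in the limit, without martingales. Property (a) follows from stationarity, Lemma 1 and $E[B_k^N(t)]\le\lambda E[(S+t)^+]$. We also obtain, a.e.,
$$(p-g_k)v_k=0,\qquad 0\le h_k\le g_k-g_{k+1},\qquad h_ks_{k+1}=(g_k-g_{k+1})B_k.\tag{11}$$
The last identity excludes $k=0$ under the non-preemptive rule.

We next identify $g_k$ on $\{v_k=0\}$ for $k\ge1$. A completion counted by $\Sigma_k^N$ lowers $(Q_i-k)^+$ by one, and only arrivals at a busy server raise this quantity. An arrival that finds $R_i>h$ is followed by a completion within time $h$ only if tokens first empty that queue. Since $P[0<R_i\le h]\le\lambda h$,
$$E\big[(\Sigma_k^N(t+h)-\Sigma_k^N(t)-v_k^N(t))^+\big]\le\lambda^2h^2.$$
By Fatou's lemma, $\Sigma_k'=0$ a.e. on $\{v_k=0\}$. Also $v_k'=0$ a.e. there, so (10) gives $g_k=\lambda s_k=\lambda v_{k-1}$ on this set. Hence $g_{k+1}=\lambda\chi_k$ a.e. for all $k\ge0$. With (10) and (11), this proves (c) and (d), apart from (9) in the excluded case.

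In that case $r_0\le pG$. Then (8) and (1) give $v_0(0)\ge(\lambda-p)/\mu>p/\lambda$. Since $\chi_0\le p/\lambda$, we have $v_1>0$ a.e., and (9) holds with $\beta_0=\lambda$.

Finally, condition on the arrivals, tokens and completions observed up to time $t$. The remaining service times are then independent. For NWU sizes, that of a busy server is at least $-t$ with probability at least $G(t)$. The law of large numbers gives $B_k\ge Gs_{k+1}$, which is (e). ∎

We call $(v_k,W_k)$ a *limit point*. It may be random. By (a) and right-continuity, an almost sure deterministic bound on $v_k(0)$ holds at all times.

The same bookkeeping applies in expectation to a single stationary queue. Suppose it has room for $n+1$ jobs, loses a pending job at rate $\omega'$ when full, and has total loss rate $\ell$. Put
$$\psi_k=E[(Q-k)^+],\qquad\Gamma_k(t)=P[Q>k,\ R\ge-t],\qquad\Psi_k=G\psi_{k+1}+\Gamma_k.$$
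Treat a blocked job as admitted and at once removed. With $\Psi_{-1}=\Psi_0+G$, we get for $k\le n$
$$d\Psi_k=\big[\lambda(\Psi_{k-1}-\Psi_k)-\ell G-\omega'1\{k=n\}(\Psi_n-\psi_nG)\big]dt+\psi_{k+1}\,dG.\tag{12}$$
If $\omega'=0$ and $n\ge1$, the top equation reads $d\Psi_n=\lambda(\Gamma_{n-1}-\Psi_n)dt$. Therefore, in the M/G/1/$(n+1)$ queue,
$$\int_{-\infty}^0\lambda e^{\lambda t}\,\Gamma_{n-1}(t)\,dt=\ell_{n+1}/\lambda.\tag{13}$$

### 5.3 A maximum principle

We repeatedly use an elementary fact about a right-continuous function $F$ of locally bounded variation.

**(★)** If $dF\le f\,dt$, with $f\le0$ a.e. on $\{F>0\}$, and $\liminf_{t\to-\infty}F\le0$, then $F\le0$.

Indeed, $F$ has no upward jumps and cannot increase while it is positive.

**Lemma 3.** *Let $n\ge1$. Let $u_1,\dots,u_n$ be bounded right-continuous processes whose laws at time $t$ do not depend on $t$. Suppose that for $0\le k<n$,*
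$$d\Delta_k=\big[\lambda(\Delta_{k-1}-\Delta_k)+e_k\big]dt+u_{k+1}\,dG.$$
*Assume $\Delta_{-1}=\Delta_0$, $\Delta_k(0)=u_k(0)$ for $k\ge1$, and $\Delta_k\to0$ along a sequence $t\to-\infty$. Let $c$ be a constant such that $u_n\le c$, and $e_k\le0$ a.e. on $\{\Delta_k>cG\}$ for all $k<n$. Then $\Delta_k\le cG$ for all $k<n$.*

*Proof.* Let $\bar u_k=\operatorname{ess\,sup}u_k(0)$ and $\bar c=\max\{c,\bar u_1,\dots,\bar u_n\}$. The functions $F_k=\Delta_k-\bar cG$ satisfy
$$dF_k=\big[\lambda(F_{k-1}-F_k)+e_k\big]dt+(u_{k+1}-\bar c)\,dG.$$
Induction on $k$, using (★), shows that $F_k\le0$. It remains to prove $\bar c=c$.

Suppose $\bar c>c$, and let $k$ be the largest index with $\bar u_k=\bar c$. Then $1\le k<n$ and $\theta=\bar c-\max\{c,\bar u_{k+1}\}>0$. Put
$$\varphi(t)=\theta\int_{(-\infty,t]}e^{-\lambda(t-s)}\,dG(s)\le\theta G(t).$$
Then $d(F_k+\varphi)\le[e_k-\lambda(F_k+\varphi)]dt$. Where $F_k+\varphi>0$, we have $\Delta_k>cG$ and hence $e_k\le0$. By (★), $u_k(0)\le\bar c-\varphi(0)=\bar c-\theta y$ almost surely. This contradicts the choice of $k$. ∎

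## 6 Performance bounds for general job sizes

### 6.1 The lower bound

The next lemma lets us climb one queue length at a time.

**Lemma 4.** *Fix a limit point and $n\ge0$. Let $x=\min\{\operatorname{ess\,inf}v_n(0),\,p/\lambda\}$. Suppose $W_{n-1}\ge xG+\Gamma$, where $\Gamma$ is deterministic and nondecreasing, $\Gamma(-\infty)=0$ and $\lambda\Gamma(0-)>p$. Then $x>0$. If also*
$$I:=\int_{-\infty}^0e^{\lambda t}(\lambda\Gamma(t)-p)\,dt>0,$$
*then $v_{n+1}>0$ a.e.*

*Proof.* Choose $t_1<0$ such that $\lambda\Gamma-p$ is nonpositive before $t_1$ and positive after it. As $r_n\le p$, (8) gives $dW_n\ge(\lambda\Gamma-p-\lambda W_n)dt$. Hence
$$v_n(0)\ge\int_{t_1}^0e^{\lambda t}(\lambda\Gamma-p)\,dt>0,$$
so $x>0$. It follows that $\chi_n\ge x$ and $\lambda\le\beta_n\le p/x$.

Since $\lambda G(\chi_n-x)\le\beta_n(\chi_n-x)=p-\beta_nx$, Lemma 2(c) yields
$$d(W_n-x)\ge\big[\lambda\Gamma-p-\beta_n(W_n-x)\big]dt.$$
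The function $\kappa(t)=\exp(-\int_t^0(\beta_n-\lambda))$ is nondecreasing. By the choice of $t_1$,
$$v_n(0)-x\ \ge\ \int_{-\infty}^0\kappa(t)e^{\lambda t}(\lambda\Gamma-p)\,dt\ \ge\ \kappa(t_1)I\ \ge\ e^{pt_1/x}I.$$
The right side is a positive constant, so $\operatorname{ess\,inf}v_n(0)>x$. This forces $\operatorname{ess\,inf}v_n(0)>p/\lambda$. As $\chi_n\le p/\lambda$, we conclude that $v_{n+1}>0$ a.e. ∎

**Proposition 5.** *Under (C), every limit point has $\operatorname{ess\,inf}v_m(0)>0$. Consequently $r_k=pG$ for $k<m$.*

*Proof.* We first show that $v_1>0$ a.e. For the non-preemptive rule, this was done in the proof of Lemma 2. Otherwise apply Lemma 4 with $n=0$ and $\Gamma=(1-p/\lambda)G$. This is allowed because $W_{-1}\ge G$, and (C) gives $I=(1-p/\lambda)(1-y)-p/\lambda>0$.

Now let $1\le n\le m$ and suppose $v_n>0$ a.e. Then $r_k=pG$ for $k<n$, by (9). Take $\Psi$ from the M/G/1/$j$ queue with $j=\min\{n+1,m\}$, whose loss rate $\ell_j$ exceeds $p$. With $x$ as in Lemma 4, apply Lemma 3 to
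$$\Delta_k=\Psi_k-W_k,\qquad u_k=\psi_k-v_k,\qquad e_k=(p-\ell_j)G,\qquad c=\psi_n-x.$$
It gives $W_{n-1}\ge xG+\Gamma_{n-1}$. Also $\lambda\Gamma_{n-1}(0-)\ge\ell_j>p$, so $x>0$ by Lemma 4.

If $n=m$, we are done. If $n<m$, then (13) gives $I=(\ell_{n+1}-p)/\lambda>0$. Thus $v_{n+1}>0$ a.e., and the induction continues. ∎

### 6.2 The upper bound

**Proposition 6.** *Under either rule, and without (C), every limit point satisfies*
$$v_m\le2p/\lambda,\qquad v_{m+1}\le p/\lambda,\qquad v_{m+2}=0.$$
*If $Z$ is NWU, then $v_{m+1}=0$.*

*Proof.* Put $K=m+1$ and $X=\operatorname{ess\,sup}v_K(0)$. Split $X=X_0+X_1$, where $X_0=\min\{X,p/\lambda\}$. Lemma 2(d) and (★), applied to $e^{\lambda t}(v_{K+1}-X_1)$, give
$$v_{K+1}\le X_1.\tag{14}$$
In particular $\chi_K\le X_0$.

Suppose that $X>p/\lambda$, or that $Z$ is NWU and $X>0$. We derive a contradiction. In either case, (9) gives $r_k\ge pG$ wherever $W_k>XG$. The first case uses $\chi_k\le p/\lambda$, and the second uses Lemma 2(e).

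Take $\Psi$ from the M/G/1/$K$ queue, for which $\ell_K\le p$ and $\psi_K=0$. Lemma 3, with $\Delta_k=W_k-\Psi_k$, $n=K$ and $c=X$, gives
$$W_{K-1}\le XG+\Gamma,\qquad\text{where }\Gamma=\Gamma_{K-1}\le p/\lambda.\tag{15}$$
Let $F=W_K-X_1G-X_0$. By (8) and (14), $dF\le f\,dt$, where $f$ is the bracket in (8) for $k=K$. On $\{v_K>0\}$,
$$
\begin{aligned}
f&\le\lambda\Gamma+\lambda G(X_0-\chi_K)-(\beta_K-\lambda)X_1G-\beta_K(F+X_0)\\
&\le\lambda\Gamma-p-\beta_KF.
\end{aligned}\tag{16}
$$
Here we used $\lambda G(X_0-\chi_K)\le\beta_KX_0-p$. By (★), $F\le0$.

To make this bound strict, put $\bar\beta=2p/X_0$ and
$$\bar F(t)=\int_{-\infty}^te^{-\bar\beta(t-s)}(\lambda\Gamma(s)-p)\,ds.$$
Then $-X_0/2\le\bar F<0$, since $\Gamma(-\infty)=0$. Where $F>\bar F$, we have $v_K\ge W_K>X_0/2$, and so $\beta_K\le\bar\beta$. As $F\le0$, (16) gives $f-\bar F'\le-\bar\beta(F-\bar F)$ there.

By (★), $v_K(0)-X=F(0)\le\bar F(0)<0$ almost surely. This contradicts the definition of $X$.

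Thus $X\le p/\lambda$, and $X=0$ for NWU sizes. Now (14) gives $v_{m+2}=0$. Finally, the derivation of (15) remains valid with $c=p/\lambda$ in place of $X$. At $t=0$ it gives $v_m\le2p/\lambda$. ∎

### 6.3 Accuracy of the cavity queue

**Theorem 7.** *Assume (1) and (C). For every job size distribution with mean one, as $N\to\infty$:*

1. *$P[m+1\le M^N\le m+3]\to1$.*
2. *$P[Q^N>m+2]\to0$ and $\liminf P[Q^N\ge m+1]>0$.*
3. *$P[Q^N=q]\to\pi_q$ for every $q<m$.*
4. *If $E[Z^{1+\eta}]<\infty$ for some $\eta>0$, then $\limsup\big|E[Q^N]-\sum_qq\pi_q\big|\le2p/\lambda$.*

*Proof.* In every limit point, $v_m$ is bounded away from zero and $v_{m+2}=0$. Hence $s_{m+1}\ge v_m/2$ and $s_{m+3}=\chi_{m+2}=0$. Together with Lemma 2(d), this proves the first two claims.

Take $\Psi$ from the cavity queue. By Proposition 5, the functions $E[W_k]-\Psi_k$ for $k<m$ satisfy the equations of Lemma 3 with $e_k=0$. Applying that lemma with both signs gives
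$$E[v_k]-\psi_k=E[v_m]-\psi_m\qquad(0\le k\le m).$$
Successive differences show that $P[Q^N\ge k]\to\sum_{q\ge k}\pi_q$ for $k\le m$. This is the third claim.

Under the moment assumption, $v_0^N$ is uniformly integrable by Lemma 1. The limiting error in the mean is therefore $E[v_m]-\psi_m$. Both terms lie in $[0,2p/\lambda]$, by Proposition 6 and (5). ∎

**Remark.** The third claim does not rely on asymptotic independence of the queues. The proof allows the empirical distribution to keep fluctuating in the limit.

### 6.4 Critically loaded system

**Corollary 8.** *Fix $p\in(0,1)$ and a job size distribution with $E[Z^{1+\eta}]<\infty$ for some $\eta>0$. Assume that the rule is non-preemptive, or that $p<(1-p)(1-E[e^{-Z/(1-p)}])$. Then, as $\lambda\to1$, both the lower and the upper limit in $N$ of the mean response time are given by (2).*

*Proof.* For $\lambda$ near one, (1) and (C) hold and $\rho>1$. The equation $a(u)=u$ then has a unique root $\sigma_\lambda\in(0,1)$, and $a'(\sigma_\lambda)<1$. By the implicit function theorem, $\sigma_\lambda=\sigma+O(1-\lambda)$.

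The function $a(\sigma_\lambda u)/\sigma_\lambda$ is a probability generating function with mean $a'(\sigma_\lambda)$. Substituting it for $a(u)$ replaces $c_k$ by $c_k\sigma_\lambda^k$. The expansion (3) therefore gives
$$1\le c_k\sigma_\lambda^k\le\frac1{1-a'(\sigma_\lambda)}.$$
By (4), $m=\log(1/(1-\lambda))/\log(1/\sigma)+O(1)$. By (5), the cavity mean queue length is
$$m+\pi_{m+1}-\pi_0\sum_{k<m}c_k=m+O(1).$$
Theorem 7 and Little's law finish the proof. ∎

For exponential sizes $\sigma=1-p$, which recovers the scaling of [7]. For a hyperexponential example, logarithmic growth of $m$ was observed numerically in [3].

## 7 Exactness for NWU job sizes

**Theorem 9.** *Assume (1) and (C), and let $Z$ be NWU. For every $q$, the fraction of queues of length $q$ converges in probability to $\pi_q$. The lengths of any fixed number of queues are asymptotically independent, and*
$$P[M^N=m+2]\to\frac{\lambda}{\lambda+\omega},\qquad P[M^N=m+1]\to\frac{\omega}{\lambda+\omega}.$$
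*If $E[Z^{1+\eta}]<\infty$ for some $\eta>0$, the mean response time converges to $\sum_qq\pi_q/\lambda$.*

*Proof.* Fix a limit point. By Propositions 5 and 6, $v_{m+1}=0$ and $v_m\ge x$ for a constant $x>0$. Thus $\beta:=\beta_m=p/v_m$ lies in $[\lambda,p/x]$ a.e.

Take $\Psi$ from the cavity queue, and put
$$\Delta_k=W_k-\Psi_k,\qquad u=v_m-\psi_m,\qquad\bar u=\operatorname{ess\,sup}|u(0)|.$$
Lemma 3, with both signs, gives $|\Delta_k|\le\bar uG$ for $k<m$.

Let $H(t)=\Psi_m(t)/\psi_m=P[R\ge-t\mid Q=m+1]$ in the cavity queue. The NWU property gives $H\ge G$. Subtract (12) from (8) at level $m$, and use $\lambda+\omega=p/\psi_m$. This yields
$$d\Delta_m=\big[\lambda\Delta_{m-1}+(\beta H-\lambda G)u-\beta\Delta_m\big]dt.$$
Since $\beta H\ge\lambda G$, the first two terms together are at most $\bar u\beta H$ in absolute value. Therefore
$$|u(0)|\le\bar u\int_{-\infty}^0\beta(t)e^{-\int_t^0\beta}H(t)\,dt\le\bar u\int_{-\infty}^0\frac px\,e^{pt/x}H(t)\,dt.$$
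The second inequality holds because $H$ is nondecreasing, and a lifetime with hazard rate at most $p/x$ stochastically dominates an exponential one of that rate.

The last integral is a constant below one, since $H\le1$ and $H(-\infty)=0$. Hence $\bar u=0$, and $v_k=\psi_k$ for all $k$.

So the empirical distribution converges to $\pi$. For exchangeable variables, convergence of the empirical distribution to a deterministic limit is equivalent to asymptotic independence [5]. The law of $M^N$ follows from Lemma 2(d) and (5). Convergence of the mean follows from Lemma 1. ∎

## 8 Failure of the cavity method under the preemptive rule

The cavity queue predicts that pending jobs are always available, so that the choice of rule is irrelevant. The preemptive rule, however, can sustain a second regime, in which tokens remove long jobs before queues form behind them. We show that this regime can carry almost all the stationary mass. The method is the usual comparison of the exponential costs of entering and leaving a regime [2].

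We use the distributions $Z(\varepsilon)$ of [3]. A job is *short* with probability $1-\varepsilon$ and *long* with probability $\varepsilon$. Its size is exponential, with rate $(1-\varepsilon)/\varepsilon$ if short and $\varepsilon/(1-\varepsilon)$ if long.

**Theorem 10.** *Fix $\lambda$ and $p$ satisfying (1). Under the preemptive rule with job sizes $Z(\varepsilon)$,*
$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}P[Q^N>0]=0.$$
*In contrast, the cavity queue is busy with probability $(\lambda-p)/(1-p)>0$ for every $\varepsilon$.*

*Proof.* Put $\gamma=p/48$ and fix $0<\delta\le p/64$. We will choose $\theta\ge1$ and then take $\varepsilon$ small. The constants $C_j$ below depend only on $\lambda,p,\delta$.

*Step 1: the number of jobs.* We have $\sum_{n\ge0}\rho^n>1/\pi_0$, so a finite partial sum already exceeds $1/\pi_0$. Also $E[J]=O(1/\varepsilon)$. Markov's inequality in (3), together with (4), gives $m=O(1/\varepsilon)$. By Proposition 6,
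$$P[v_0^N\le C_1/\varepsilon]\to1.\tag{17}$$

*Step 2: a drift bound.* Let $n_L$, $n_S$ and $n_P$ count the long jobs in service, the short jobs in service and the pending jobs. Put
$$V=\exp(\theta n_L+n_P+\gamma n_S),\qquad A=\{n_P=0,\ n_L\le\sqrt\varepsilon N,\ n_S\le\sqrt\varepsilon N\}.$$
Take $\varepsilon$ so small that $\varepsilon e^\theta\le\gamma$, $\sqrt\varepsilon\le\delta$ and $V\le e^N$ on $A$. Placing a new job in service multiplies $V$ on average by at most $(1-\varepsilon)e^\gamma+\varepsilon e^\theta\le1+3\gamma$.

Let $\mathcal L$ be the generator and $\nu=\mu(1-\varepsilon)/\varepsilon$. The contributions to $\mathcal LV/V$ are bounded as follows.

- Arrivals contribute at most $3\gamma N+2(n_L+n_S)$.
- Completions of short jobs contribute at most $-\nu\gamma n_S/2$, and those of long jobs at most $0$.
- Tokens contribute at most $0$. They contribute at most $-pN/4$ if $n_P>0$ or $n_L>n_S$.

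Hence $\mathcal LV\le4NV$ everywhere. For small $\varepsilon$, we also have
$$\mathcal LV\le-\tfrac18pNV\qquad\text{on }\{n_L\le\delta N\}\setminus A.\tag{18}$$
If $n_S\le\sqrt\varepsilon N$, this follows from the token term and $3\gamma+4\delta\le p/8$. Otherwise it follows from the short completions, because $\nu\sqrt\varepsilon\to\infty$.

By Dynkin's formula, for any initial state in $A$,
$$P[n_L\text{ exceeds }\delta N\text{ before time }t]\le(1+4Nt)\,e^{N-\theta\delta N}.\tag{19}$$

*Step 3: reaching $A$.* Start from any state with $v_0^N\le C_1/\varepsilon$. Consider the modified system in which every newly started service is short. There $n_L$ is nonincreasing, and (18) still holds.

After time $\log(2/\delta)/(\mu\varepsilon)$, we have $n_L\le\delta N$ with probability at least $1/2$. At that time $\log V\le C_2N/\varepsilon$ with probability tending to one, since $\theta\le1/\varepsilon$. Given both events, (18) bounds the probability of avoiding $A$ for a further time $t$ by $\exp(C_2N/\varepsilon-pNt/8)$.

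So for large $N$, with probability at least $1/3$, the modified system reaches $A$ by time $T=C_3/\varepsilon$ after starting at most $C_4N/\varepsilon$ services. The original system therefore reaches $A$ by time $T$ with probability at least
$$\tfrac13(1-\varepsilon)^{C_4N/\varepsilon}\ge e^{-C_5N}.\tag{20}$$

*Step 4: comparison.* Since $C_5$ does not depend on $\theta$, we may choose $\theta=(2C_5+2)/\delta$. Run the stationary system for $n=\lceil e^{2C_5N}\rceil$ windows of length $T$. By (17) and Markov's inequality, with probability tending to one at least half of them begin with $v_0^N\le C_1/\varepsilon$. By (20), the system then visits $A$ with probability tending to one. By (19), the probability that $n_L$ exceeds $\delta N$ between this visit and time $nT$ tends to zero.

Stationarity now gives $P[n_L>\delta N]\to0$. Moreover $E[n_S]\le\lambda N/\nu$, because short jobs cannot complete at a higher rate than jobs arrive. Thus $\limsup_NP[Q^N>0]\le\delta+\lambda/\nu$ for all small $\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

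**Remark.** The distributions $Z(\varepsilon)$ are NWU. By Theorem 9, the same cavity queue is exact for them under the non-preemptive rule. The two rules therefore have different large-scale limits, although they differ only in states that the cavity method regards as negligible.

## 9 Conclusion and future work

Under (1) and (C), bounded queues are a property of resource pooling for all job sizes with finite mean. Logarithmic heavy-traffic delay needs only one more assumption, a finite moment of order above one. The cavity queue of [3] is exact for NWU job sizes, and exact below length $m$ for all others. Without (C), it can miss the steady state entirely.

We have not determined whether Theorem 9 extends beyond NWU job sizes. Its proof uses the NWU property to rule out a positive fraction of queues of length $m+2$, and to obtain a contraction at the top level. Near-deterministic job sizes are the natural test case. For the preemptive rule, we have only shown that (C) is sufficient, and the precise boundary between the two regimes remains open. It would also be of interest to find counts like $W_k$ for the other policies in [3].
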